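# A Short Proof of Strong Convergence for a Variant Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

Yao, Liou, and Wen (2012) proved that a gradient projection method with a contraction inside the projection converges strongly, for solvable convex minimization problems with $L$-Lipschitz gradient in a Hilbert space. We derive their theorem from a single Lyapunov inequality. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no demiclosedness principle, and no Baillon–Haddad theorem. It requires of the weights $\theta_n\in(0,1)$ and step sizes $\gamma_n>0$ only that $\theta_n/\gamma_n\to0$, $\sum\theta_n=\infty$, and $\limsup\gamma_n<2/L$, which is less than the original theorem assumes.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\to\mathbb R$ is a Fréchet differentiable convex function whose gradient is $L$-Lipschitz on $C$. We study the problem

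$$\min_{x\in C}f(x), \tag{1.1}$$

and suppose that its solution set $S$ is nonempty. The classical method for (1.1), due to Goldstein [1] and to Levitin and Polyak [2], is

$$x_{n+1}=\mathrm{Proj}_C\big(x_n-\gamma_n\nabla f(x_n)\big),\quad n\ge0. \tag{1.2}$$

In infinite dimensions its convergence may be only weak. Xu [3] obtained strong convergence by averaging the right side of (1.2) with a contraction, as in Moudafi's viscosity method [4]. Yao, Liou, and Wen [5] then placed the contraction $h:C\to H$ inside the projection:

$$x_{n+1}=\mathrm{Proj}_C\big(\theta_nh(x_n)+(1-\theta_n)x_n-\gamma_n\nabla f(x_n)\big),\quad n\ge0. \tag{1.3}$$

Their main theorem [5, Theorem 3.1] says that (1.3) converges strongly to the fixed point of $\mathrm{Proj}_S\circ h$, provided that $\{\theta_n\}\subset(0,1)$ and $\{\gamma_n\}\subset(0,\infty)$ satisfy

(a) $\theta_n\to0$, $\sum\theta_n=\infty$, and $\sum|\theta_{n+1}-\theta_n|<\infty$;

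(b) $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$.

*Remark 1.1.* The proof in [5] has five stages. It bounds the iterates, proves $\|x_{n+1}-x_n\|\to0$, locates the weak cluster points, estimates an inner product along a subsequence, and solves a final recursion. It uses the nonexpansiveness of gradient steps, which comes from the Baillon–Haddad theorem [6], the demiclosedness principle, and, twice, Xu's lemma on real sequences [7]. For related schemes, the bounded variation conditions can be removed with Maingé's subsequence lemma [8] or its variants [9, 10]. That approach still bounds the iterates and locates weak cluster points, and the lemma adds a case analysis.

The closest earlier argument that we know is due to May [11, Theorem 1.2(ii)]. Working with function values, he proved strong convergence of

$$x_{n+1}=\mathrm{Proj}_C\big(x_n-\gamma_n\nabla f(x_n)-\gamma_n\alpha_n\nabla\phi(x_n)\big),\quad n\ge0, \tag{1.4}$$

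when $\phi$ is strongly convex with Lipschitz gradient, $\alpha_n$ decreases to $0$, $\sum\gamma_n\alpha_n=\infty$, and $0<\limsup\gamma_n<2/L$.

*Remark 1.2.* May first studies the minimizers of $f+\alpha_n\phi$, then proves $\sum\|x_{n+1}-x_n\|^2<\infty$, and finally applies Xu's lemma to a distance estimate. The summability step uses both the potential $\phi$ and the monotonicity of $\alpha_n$. In (1.3), $I-h$ need not be a gradient and $\theta_n/\gamma_n$ need not be monotone.

*Question 1.* Can the full theorem on (1.3) be proved by estimating one step of the iteration, with no prior information about the sequence?

We show that it can. If $\widehat x$ is the expected limit and $\tau>0$ is small, it is enough to follow the function

$$V(x)=f(x)-f(\widehat x)+\frac\tau2\|x-\widehat x\|^2. \tag{1.5}$$

There are two reasons for this choice.

*Reason 1.* The gradient of $V$ is $(L+\tau)$-Lipschitz. The elementary descent inequality therefore handles the whole range $\limsup\gamma_n<2/L$, and nonexpansiveness of gradient steps is not needed.

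*Reason 2.* The resulting estimate contains a negative multiple of $f(x_n)-f(\widehat x)$. This term absorbs the inner product that is usually treated through weak cluster points, by an inequality valid at every point of $C$.

The individual devices are familiar. Lyapunov functions combining an objective gap and a squared distance are standard in rate estimates [12], and Latafat et al. [13] use a more elaborate one for finite-dimensional bilevel problems. Comparison with a point between the current iterate and a minimizer appears in Nesterov [14]. Lemma 2.1 is a form of the classical penalty principle, and the last lines of our proof are the usual argument behind Xu's lemma. Our contribution is to combine these so that the first four stages in Remark 1.1 disappear. We recover Theorem 3.1 of [5] and its minimum norm case, Theorem 3.2. The other two algorithms of [5] are not considered here.

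## 2. Preliminaries

We use three textbook facts; for (i) and (iii), see [15, Theorem 5.2 and Corollary 3.23].

(i) If $K\subset H$ is nonempty, closed, and convex, then $\mathrm{Proj}_K$ is nonexpansive, and $\mathrm{Proj}_K(w)$ is the unique $y\in K$ such that

$$\langle y-w,\,y-u\rangle\le0,\quad\forall u\in K. \tag{2.1}$$

(ii) For all $x,y\in C$,

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{2.2}$$

The lower bound is convexity. The upper bound holds because the middle expression equals $\int_0^1\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle\,dt$.

(iii) A continuous convex function on a nonempty bounded closed convex subset of $H$ attains its minimum.

**Lemma 2.1.** *Let $g:C\to[0,\infty)$ be continuous and convex, and let $p\in H$ satisfy $\langle p,x\rangle\le0$ whenever $g(x)=0$. Then for any $a,\varepsilon>0$ there is $M\ge0$ such that*

$$\langle p,x\rangle\le a\|x\|^2+\varepsilon+Mg(x),\quad\forall x\in C. \tag{2.3}$$

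*Proof.* The set $K=\{x\in C:a\|x\|^2+\varepsilon\le\langle p,x\rangle\}$ is bounded, closed, and convex, and it contains no zero of $g$. Outside $K$, (2.3) holds for every $M\ge0$. If $K\ne\emptyset$, then $\delta=\inf_Kg>0$ by (iii), and we take $M=\delta^{-1}\sup_{x\in K}\langle p,x\rangle$. □

*Remark 2.2.* This is our only use of (iii), and it can be replaced by a direct argument. If $\delta=0$, let $z_j$ be the projection of $0$ onto $\{x\in K:g(x)\le1/j\}$. By (2.1), $\|z_k-z_j\|^2\le\|z_k\|^2-\|z_j\|^2$ for $k\ge j$. The norms are thus nondecreasing and bounded, so $\{z_j\}$ is Cauchy. Its limit is a zero of $g$ in $K$, which is impossible.

## 3. Main Results

Conditions (a) and (b) imply condition (3.1) below, so the next statement contains [5, Theorem 3.1].

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space $H$. Suppose that $f:C\to\mathbb R$ is convex and Fréchet differentiable with $L$-Lipschitz gradient, that $S\ne\emptyset$, and that $h:C\to H$ is a $\rho$-contraction, $0\le\rho<1$. Let $\{\theta_n\}\subset(0,1)$ and $\{\gamma_n\}\subset(0,\infty)$ satisfy*

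$$\lim_{n\to\infty}\frac{\theta_n}{\gamma_n}=0,\qquad\sum_{n=0}^\infty\theta_n=\infty,\qquad\limsup_{n\to\infty}\gamma_n<\frac2L. \tag{3.1}$$

*Then, for every $x_0\in C$, the sequence (1.3) converges strongly to the unique solution $\widehat x$ of*

$$\widehat x\in S,\qquad\langle(I-h)\widehat x,\,x-\widehat x\rangle\ge0,\quad\forall x\in S. \tag{3.2}$$

*Proof.* The set $S$ is closed and convex. By (2.1), condition (3.2) says that $\widehat x$ is a fixed point of the contraction $\mathrm{Proj}_S\circ h$ of $S$. Hence $\widehat x$ exists and is unique.

Moving the origin to $\widehat x$ and subtracting a constant from $f$ preserve the form of (1.3), with $h$ replaced by $h(\cdot+\widehat x)-\widehat x$. We may therefore assume that $\widehat x=0$ and $f(0)=0$. Then $f\ge0$ on $C$, and (3.2) says that $\langle h(0),x\rangle\le0$ whenever $f(x)=0$.

Put $F=I-h$ and $\mu=1-\rho$. Since $\|h(x)-h(0)\|\le\rho\|x\|$, every $x\in C$ satisfies

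$$\langle Fx,x\rangle\ge\mu\|x\|^2-\langle h(0),x\rangle,\qquad\|Fx\|\le2\|x\|+\|h(0)\|. \tag{3.3}$$

By (3.1), we can fix $\tau>0$ such that $\tau\gamma_n\le1$ and $(L+\tau)\gamma_n\le2-\tau$ for all large $n$. Let $V(x)=f(x)+\frac\tau2\|x\|^2$.

*Step 1: one iteration.* Fix such an $n$, and write $x=x_n$, $d=x_{n+1}-x_n$, $\theta=\theta_n$, $\gamma=\gamma_n$. The upper bound in (2.2) and the choice of $\tau$ give

$$\gamma\big(V(x_{n+1})-V(x_n)\big)\le\gamma\langle\nabla f(x)+\tau x,\,d\rangle+\Big(1-\frac\tau2\Big)\|d\|^2. \tag{3.4}$$

We have $x_{n+1}=\mathrm{Proj}_C(x-\gamma\nabla f(x)-\theta Fx)$. The point $u=(1-\tau\gamma)x$ lies between $0$ and $x$, hence in $C$, so (2.1) gives

$$0\le-\langle d+\gamma\nabla f(x)+\theta Fx,\ d+\tau\gamma x\rangle. \tag{3.5}$$

When we add (3.4) and (3.5), the inner product in (3.4) cancels, leaving

$$\gamma\big(V(x_{n+1})-V(x_n)\big)\le-\tau\gamma\langle\gamma\nabla f(x)+\theta Fx,\,x\rangle-\theta\langle Fx,d\rangle-\frac\tau2\|d\|^2. \tag{3.6}$$

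The last two terms total at most $\theta^2\|Fx\|^2/(2\tau)$, by completing the square. Also $\langle\nabla f(x),x\rangle\ge f(x)$, by (2.2) with $y=0$. Dividing by $\tau\gamma\theta$ and using (3.3), we obtain

$$\frac{V(x_{n+1})-V(x_n)}{\tau\theta_n}\le-\frac{\gamma_n}{\theta_n}f(x_n)-\mu\|x_n\|^2+\langle h(0),x_n\rangle+\frac{\theta_n}{2\tau^2\gamma_n}\|Fx_n\|^2. \tag{3.7}$$

*Step 2: convergence.* Let $\varepsilon>0$. Lemma 2.1 provides $M\ge0$ such that

$$\langle h(0),x\rangle\le\frac\mu4\|x\|^2+\varepsilon+Mf(x),\quad\forall x\in C. \tag{3.8}$$

By (3.3), $\|Fx\|^2\le8\|x\|^2+2\|h(0)\|^2$. Since $\theta_n/\gamma_n\to0$, there is $N$ such that, for all $n\ge N$, (3.7) holds and

$$\frac{\gamma_n}{\theta_n}\ge M+\frac\mu\tau,\qquad\frac{\theta_n}{2\tau^2\gamma_n}\|Fx\|^2\le\frac\mu4\|x\|^2+\varepsilon,\quad\forall x\in C. \tag{3.9}$$

For these $n$, the right side of (3.7) is at most

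$$-\frac\mu\tau f(x_n)-\frac\mu2\|x_n\|^2+2\varepsilon=-\frac\mu\tau V(x_n)+2\varepsilon.$$

With $c=2\tau\varepsilon/\mu$, this means that

$$V(x_{n+1})-c\le(1-\mu\theta_n)\big(V(x_n)-c\big),\quad n\ge N. \tag{3.10}$$

The factors $1-\mu\theta_n$ are positive, and their product tends to $0$ because $\sum\theta_n=\infty$. Iterating (3.10) gives $\limsup V(x_n)\le2\tau\varepsilon/\mu$. As $\varepsilon$ is arbitrary and $V(x_n)\ge\frac\tau2\|x_n\|^2$, we conclude that $x_n\to0=\widehat x$. □

The choice $h=0$ yields [5, Theorem 3.2] under the same weaker conditions.

**Theorem 3.2.** *Let $C$, $f$, $\{\theta_n\}$, and $\{\gamma_n\}$ be as in Theorem 3.1. For every $x_0\in C$, the sequence*

$$x_{n+1}=\mathrm{Proj}_C\big((1-\theta_n)x_n-\gamma_n\nabla f(x_n)\big),\quad n\ge0, \tag{3.11}$$

*converges strongly to the element of $S$ of least norm.*

*Proof.* For $h=0$, the solution of (3.2) is $\mathrm{Proj}_S(0)$. □

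We close with two comments on the scope of the argument.

*Remark 3.3.* Theorem 3.1 also gives May's strong convergence result for (1.4), for positive parameters and without monotonicity of $\alpha_n$. If $\nabla\phi$ is $m$-strongly monotone and $\kappa$-Lipschitz on $C$, then $h=I-t\nabla\phi$ has Lipschitz constant at most $(1-2tm+t^2\kappa^2)^{1/2}$, which is less than $1$ for small $t>0$. With $\theta_n=\gamma_n\alpha_n/t$, which is eventually less than $1$, iteration (1.4) becomes (1.3). Condition (3.2) then characterizes the minimizer of $\phi$ on $S$.

*Remark 3.4.* The proof uses $f$ only through (2.2), at points of $C$. It therefore applies even when gradient steps fail to be nonexpansive, which can happen if $f$ is convex only on a set $C$ with empty interior. For example, $f(s,t)=st$ is convex on $C=\mathbb R\times\{0\}$ and has a $1$-Lipschitz gradient. Yet $(I-\gamma\nabla f)(s,0)=(s,-\gamma s)$, so this map expands distances on $C$ for every $\gamma>0$.
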